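# Momentum and Timing Jitter Make Lock-Free Partitioned Training Converge to Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partitioned asynchronous stochastic subgradient method (PASSM) of Kungurtsev, Egan, Chatterjee and Alistarh, each core updates its own block of a shared model without waiting for the others. On nonsmooth objectives, the available guarantee is only block-wise stationarity, which can hold far from any stationary point. We ask whether the momentum already present in the algorithm can close this gap, and show that it can. If the momentum parameter tends to one and the computation times have arbitrarily small random jitter, then with probability one every bounded run on a definable objective accumulates only at Clarke stationary points. This covers deep ReLU networks with stale and inconsistent reads. The proof runs the algorithm backwards in time.

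For constant momentum $m$, the stationarity error of a limit vanishes as $m\to1$. With memoryless timing it is $O(\sqrt{d\log(1/m)})$, where $d$ is the block size, and increasing momentum gives a last-iterate rate $O(\sqrt{n\log K/K})$ after $K$ updates on convex problems in dimension $n$. Two convex counterexamples show that neither the jitter nor the increasing momentum can be dropped.

## 1 Introduction

The loss of a deep neural network is nonconvex, is nonsmooth because of ReLU and max-pooling units, and is accessed through minibatches. One way to parallelize its minimization is to divide the parameters among several cores, each of which repeatedly reads the shared model and updates its own part.

Lock-free methods of this kind have been studied intensively since Hogwild! [2]. Sun, Hannah and Yin [3] removed the unrealistic assumption that the updated block is independent of the delay, and Gratton and Toint [4] recently treated adaptive methods with momentum. These analyses require smoothness. Proximal variants [5] allow a nonsmooth term that separates over the blocks.

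For general nonsmooth networks, Davis et al. [6] proved convergence of the sequential stochastic subgradient method. Zhao et al. [7] analyzed a coordinate subgradient method for weakly convex problems with independently sampled blocks. Perkins and Leslie [8] studied set-valued stochastic approximation with a Markov update order. In these works every update uses the current iterate.

The closest work is that of Kungurtsev et al. [1], who consider nonsmoothness, momentum and asynchrony together. They obtain stationarity for **ASSM**, in which each core updates the whole model under a lock, but only block-wise stationarity for the partitioned method **PASSM**. They also observe a loss of accuracy with PASSM, and repair it empirically by interleaving ASSM steps.

The difficulty is that a core reads the model just after its own write, so the point it sees is correlated with its identity. Near a kink, different cores can then see different average gradients, however small the steps are.

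In this paper, we show that momentum close to one removes this correlation. To our knowledge, the question has not been considered before. The table summarizes the answer.

| Timing | Momentum | Limits of PASSM |
|---|---|---|
| Any jitter | $m\to1$ | Stationary (Theorem 3.1) |
| Any jitter | Constant, close to 1 | Nearly stationary (Theorem 3.2) |
| Exact alternation | $m\to1$ | Can be nonstationary (Theorem 4.1) |
| Memoryless | Any constant | Can be nonstationary (Theorem 4.2) |

Our starting point is an observation of Maclaurin, Duvenaud and Adams [9]: a momentum step is invertible and discards only $\log_2(1/m)$ bits per coordinate. In a forward run, the state is determined by the past of the schedule. In a backward run, it is determined by the future. The two runs have comparable laws when little information is discarded, so the state can only be correlated with what past and future have in common.

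Comparing forward and backward path probabilities is the idea behind the fluctuation theorem of Crooks [10]. The past–future argument is akin to Ledrappier's invariance principle [11], and the use of forward and backward martingales goes back to Lyons and Zheng [12].

## 2 Problem Formulation

We minimize a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ with Clarke subdifferential $\partial f$. There are $c$ cores. Core $i$ owns a block of $n_i$ coordinates, with projection $P_i$, and $d=\max_i n_i$. A point is *stationary* if $0\in\partial f(x)$, and *block-wise stationary* if $0\in P_i\partial f(x)$ for every $i$.

Each core runs the PASSM loop of [1] with its own counter. We start the loop at the write, absorb the factor $1-m$ into the momentum vector, and allow $m$ to vary.

> **Algorithm 1: PASSM for core $i$.** For $s=1,2,\dots$
> 1. Write $P_ix\leftarrow P_ix-\gamma_sP_iu$ to shared memory.
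> 2. Read the shared memory block by block, obtaining $\hat x$.
> 3. Sample a minibatch $\xi$ and set $P_iu\leftarrow m_sP_iu+(1-m_s)P_ig(\hat x;\xi)$.

Except in Theorem 3.3, the parameters are
$$\gamma_s=\gamma s^{-a},\qquad 1-m_s=\eta s^{-b},\qquad \gamma>0,\quad 0<\eta<1,\quad \tfrac12<a\le1,\quad 0\le b<a.$$

**Assumption 2.1.** The minibatches are i.i.d. from a finite set. Each $g(\cdot;\xi)$ is Borel and bounded on bounded sets, and $\bar g(x):=\mathbb E\,g(x;\xi)$ belongs to $\partial f(x)$ for almost every $x$.

Backpropagation on the usual architectures satisfies this assumption [13].

**Assumption 2.2.** The initial pair $(x_0,u_0)$ has a density on $\mathbb R^{2n}$. This pair, the minibatches and the schedule defined below are independent.

An arbitrarily small random perturbation of the initial weights and momentum supplies the density. No noise is added afterwards.

### 2.1 The Schedule

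We number the updates in the order of their writes. Update $k$ has a label $w_k=(i_k,J_k)$. Here $i_k$ is the writing core, and $J_k\not\ni i_k$ is the set of cores that write again before core $i_k$ reaches their block in step 2. We assume that blocks are read and written atomically, and that a reading phase overlaps at most one write of each other core. Any number of writes may occur during step 3.

Let $N_k(i)$ count the writes of core $i$, with $N_0=0$, and let $S_k=(x_k,u_k,N_k)$. With $i=i_k$ and $s=s_k:=N_k(i_k)$, the algorithm becomes
$$
\begin{aligned}
x_k&=x_{k-1}-\gamma_sP_iu_{k-1},\\
\hat x_k&=x_k-\sum_{j\in J_k}\gamma_{N_k(j)+1}P_ju_{k-1},\\
u_k&=u_{k-1}+(1-m_s)P_i\big(g(\hat x_k;\xi_k)-u_{k-1}\big).
\end{aligned}\tag{1}
$$
The vector $\hat x_k$ need never have been present in memory.

**Assumption 2.3 (jitter).** The schedule $(w_k)_{k\in\mathbb Z}$ is stationary, with $p_i:=\mathbb P(i_0=i)>0$. Any event that is determined, up to null sets, both by $(w_k)_{k\le0}$ and by $(w_k)_{k>0}$ has probability zero or one.

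Thus past and future have no common information in the sense of Gács and Körner [14], although they may be strongly correlated. We call a schedule *memoryless* if the $i_k$ are i.i.d. and $J_k=\emptyset$. This describes exponential computation times with instantaneous reads.

**Proposition 2.1.** *Assumption 2.3 holds in each of the following cases.*

1. *$J_k=\emptyset$, and $(i_k)$ is a stationary Markov chain whose transition probabilities are all positive.*
2. *The cores write at the times of independent stationary renewal processes. Their cycle times have atomless laws with finite means and are at least $\tau_0\ge0$. The lags between a write and the ensuing block reads are i.i.d. and independent of the write times, with a law on $[0,\tau_0]$ whose support contains $0$.*

In the second case, the schedule is viewed from a typical write. Cycle times uniform on $[1,1+10^{-9}]$ are allowed. The proof is in Appendix A.

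## 3 Main Convergence Results

The proofs for this section are in Appendix B. "Definable" means definable in an o-minimal structure, which includes the standard deep network losses [6].

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold. Suppose that $a=1$ and $0<b<1$, or that the schedule is memoryless and $1-a<b<a$. With probability one, if $(x_k)$ is bounded, its limit points form an internally chain transitive invariant set of*
$$\dot x\in-\Lambda\,\partial f(x),\qquad \Lambda=\sum_ip_i^{1-a}P_i.\tag{2}$$
*If $f$ is also definable, then $f(x_k)$ converges and every limit point is stationary.*

For constant momentum, the error can be bounded uniformly over objectives.

**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold, let $m_s\equiv m$, and let $f$ be $G$-Lipschitz. There is a function $\omega$, depending only on the law of the schedule, with $\omega(t)\to0$ as $t\downarrow0$, such that with probability one*
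$$x_k\to x^*\quad\Longrightarrow\quad \operatorname{dist}(0,\partial f(x^*))\le G\,\omega\big(d\log(1/m)\big).$$
*For a memoryless schedule, one can take $\omega(t)=C\sqrt t$.*

The same method gives a finite-time guarantee in the convex case.

**Theorem 3.3.** *Let Assumptions 2.1–2.3 hold with a memoryless schedule, convex $f$ and $\|g\|\le G$. Draw $x_0$ uniformly from a ball of radius $D$ containing a minimizer $x^*$, and independently draw $u_0$ uniformly from $\{\|u\|\le G\}$. For $K\ge2$, take*
$$m_s=\frac{s}{s+2},\qquad \gamma_s\equiv\frac{D}{G\sqrt{Kn\log K}}.$$
*With probability at least $1-1/K$,*
$$f(x_K)-f(x^*)\le C\,GD\sqrt{\frac{n\log K}{K}},$$
*where $C$ depends only on $(p_i)$.*

The limiting inclusion in [1] lets each block select its own subgradient, so $f$ need not decrease along it. In (2), one subgradient serves all blocks. For $a=1$, it is exactly the inclusion of sequential SGD, even when the cores have different speeds. PASSM therefore attains the same notion of stationarity as ASSM, with no full-vector steps.

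The dependence on $K$ in Theorem 3.3 is optimal for stochastic convex optimization up to the logarithm [15]. The momentum sequence and the telescoping argument come from the sequential last-iterate analyses in [16, 17]. What is new is the control of stale reads that depend on the block being updated.

## 4 Negative Results

Both examples use two cores, exact subgradients, $J_k=\emptyset$, steps $\gamma_s=\gamma/s$, and any everywhere positive initial density. The proofs are in Appendix C.

**Without jitter.** If the cores alternate exactly, both past and future determine whose turn it is. Increasing the momentum then does not suffice.

**Theorem 4.1.** *Let $0<b<1$ and let the schedule be $1,2,1,2,\dots$. Let core $i$ own $(z_i,y_i)\in\mathbb R^2$, and set*
$$f(x)=\max\{|z_1+z_2|+y_1,\ |z_1-z_2|+y_2\}+\frac2\gamma\|x\|^2.$$
*With positive probability, $x_k\to0$, although $0$ does not minimize this strongly convex function.*

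**With constant momentum.** Even a completely random order of writes does not suffice on its own.

**Theorem 4.2.** *For every constant $m\in(0,1)$ there is a convex piecewise linear $f$ with $\min f=0<f(0)$ such that, under the memoryless schedule with $p_1=p_2=\frac12$, we have $x_k\to0$ with positive probability.*

In this example, the subgradient steps execute a handshake protocol that sometimes reveals which core is reading. The objective uses those moments to push the iterates uphill.

## 5 Conclusion

Momentum tending to one, together with a little timing randomness, upgrades the guarantee for PASSM from block-wise stationarity to stationarity. Either ingredient alone can fail on convex problems.

Our model excludes computation times that depend on the iterates, and reads that overlap several writes of one core. Theorem 3.2 is informative only when $d(1-m)$ is small, which is far from current practice. We have not determined whether its order, or the factor $\sqrt n$ in Theorem 3.3, is sharp.

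## A The Probabilistic Computation Model

Write $\mathcal P_k=\sigma(w_l:l\le k)$ and $\mathcal F_k=\sigma(w_l:l>k)$. A *local function* is a function of finitely many labels. For a function $\alpha$ of the schedule, $\alpha_l$ denotes its shift by $l$.

Assumption 2.3 implies ergodicity. Indeed, the ergodic average of a local function can be computed from either the past or the future, so it is constant.

**Proof of Proposition 2.1.** Let $\Phi$ be the indicator of an event determined by both past and future.

In case 1, the Markov property gives $\Phi=\mathbb E[\Phi\mid\mathcal P_0]=\alpha(i_0)$ and $\Phi=\mathbb E[\Phi\mid\mathcal F_0]=\beta(i_1)$ for some functions $\alpha,\beta$. Every pair $(i_0,i_1)$ has positive probability, so $\Phi$ is constant.

In case 2, the labels are stationary under the Palm law of the merged write process. We may instead use the time-stationary law, with update $0$ the last write before time $0$. The two laws of the labels have the same null sets, because they differ by weighting with the positive gap between writes $0$ and $1$.

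Given the write times, past and future labels depend on disjoint sets of lags and are independent. Hence $\Phi$ is almost surely a function of the write times alone. Averaging its future representation over the lags shows that it depends only on writes after time $0$.

Given the write times, there is also positive probability that all reads begun before time $0$ finish before time $0$. On this event, past labels depend only on past writes and their lags. Averaging the past representation over this event shows that $\Phi$ depends only on writes before time $0$.

By independence and Fubini's theorem, it now suffices to treat one renewal process, holding the others fixed. Let $A$ be its age and $B$ its residual time at $0$. The renewal property in both directions gives $\Phi=\alpha(A)=\beta(B)$. The sum $A+B$ has the size-biased cycle law, and given $A+B=\tau$, the age is uniform on $(0,\tau)$. Thus, for almost every cycle length $\tau$,
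$$\alpha(t)=\beta(\tau-t)\quad\text{for a.e. }t\in(0,\tau).$$
The cycle law is atomless, so almost every such $\tau$ is a limit of other such values $\tau'$. Comparing the two identities gives $\alpha(t+|\tau'-\tau|)=\alpha(t)$ a.e. on $(0,\min\{\tau,\tau'\})$. Therefore the distributional derivative of $\alpha$ vanishes on $(0,\tau)$. These intervals are nested, so $\Phi$ is constant. ∎

## B Proofs of the Theoretical Results

### B.1 Preliminaries

For Theorems 3.1 and 3.2 we may assume that $g$ is bounded. Indeed, each block of $\hat x_k$ is a block of some iterate, so a bounded run is unchanged if $g$ is set to zero outside a sufficiently large ball. By splitting the initial law into countably many parts, we may also assume that its density has bounded support and is at most $\bar\rho$.

Each block of $u_k$ then stays bounded. Let $\lambda$ be the product of Lebesgue and counting measure on $\mathcal S=\mathbb R^{2n}\times\mathbb Z^c$. The state $S_K$ lies in a deterministic set $\mathcal B_K$ with $\lambda(\mathcal B_K)=O(K^{n+c})$. Define
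$$\Sigma_K=\max_{i_1,\dots,i_K}\sum_{k=1}^Kn_{i_k}\log\frac1{m_{s_k}},\qquad H_K=\Sigma_K+(n+c+4)\log K.$$

Set $\gamma_s=\gamma_1$ and $m_s=m_1$ for $s\le0$. Then (1) defines a map $T_k:\mathcal S\to\mathcal S$ that depends only on $(w_k,\xi_k)$.

**Lemma B.1 (time reversal).** *Each $T_k$ is a bijection with Borel inverse. For $S\in\mathcal S$, put $R_K^S=S$ and $R_{k-1}^S=T_k^{-1}R_k^S$. For every measurable set $E$,*
$$\mathbb P\big[(w,S_1,\dots,S_K)\in E\big]\le\bar\rho\,e^{\Sigma_K}\lambda(\mathcal B_K)\sup_S\mathbb P\big[(w,R_1^S,\dots,R_K^S)\in E\big].$$

*Proof.* The map $T_k$ performs four operations:

1. It increments a counter.
2. It translates $P_ix$ by a function of $(u,N)$.
3. It multiplies $P_iu$ by $m_s$.
4. It translates $P_iu$ by a Borel function of the other coordinates. This uses $i\notin J_k$.

Each operation is invertible. By Fubini's theorem, all but the third preserve $\lambda$, and the third multiplies it by $m_s^{n_i}$.

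Given the schedule and minibatches, $S_K$ therefore has a density bounded by $\bar\rho e^{\Sigma_K}\mathbf 1_{\mathcal B_K}$. Also $S_k=R_k^{S_K}$. Integrating against this bound and exchanging the integrals proves the claim. ∎

The proof also shows that $x_k$ has a density. Hence $\bar g(x_k)\in\partial f(x_k)$ for all $k$, almost surely on the runs under consideration.

**Lemma B.2 (decoupling).** *Let $\alpha$ be a local function with mean zero, and let $\varepsilon>0$. There are a constant $C$ and a bounded function $e\ge0$ of the schedule, with $\mathbb Ee\le\varepsilon$, such that the following holds. For every Borel $\phi:\mathcal S\to[-1,1]$, almost surely, for all large $K$ and all $0\le k<K$,*
$$\Big|\sum_{l=k+1}^K\alpha_l\,\phi(S_l)\Big|\le C\sqrt{(K-k)H_K}+\sum_{l=k+1}^Ke_l.\tag{3}$$
*Both $C$ and $e$ depend only on $\alpha$, $\varepsilon$ and the law of the schedule.*

*Proof.* Consider the linear space of sums $\alpha^++\alpha^-$, where
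$$\alpha^+=\beta-\mathbb E[\beta\mid\mathcal P_0],\qquad \alpha^-=\beta'-\mathbb E[\beta'\mid\mathcal F_0],$$
and $\beta,\beta'$ are local. Local functions are dense in $L^2$. A function orthogonal to this space is therefore both $\mathcal P_0$- and $\mathcal F_0$-measurable, hence constant by Assumption 2.3. So we can choose $\beta,\beta'$ such that $e=|\alpha-\alpha^+-\alpha^-|$ has mean at most $\varepsilon$.

Suppose that $\beta,\beta'$ are bounded by $M$ and depend on $w_{1-r},\dots,w_r$. Split the range of summation into its $r$ residue classes modulo $r$.

Given $S_0$ and the minibatches, $S_l$ is $\mathcal P_l$-measurable. The term $\alpha_l^+\phi(S_l)$ is then $\mathcal P_{l+r}$-measurable and has mean zero given $\mathcal P_l$. On each residue class, these terms are martingale differences bounded by $2M$. Azuma's inequality gives
$$\mathbb P\Big[\Big|\sum_{l=k+1}^K\alpha_l^+\phi(S_l)\Big|>rM\sqrt{8(K-k)H_K}\Big]\le2re^{-H_K}.$$

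Given the minibatches and a fixed terminal state $S$, the state $R_l^S$ is $\mathcal F_l$-measurable. The term $\alpha_l^-\phi(R_l^S)$ is $\mathcal F_{l-r}$-measurable and has mean zero given $\mathcal F_l$. Reading time backwards, we obtain the same bound for $\sum\alpha_l^-\phi(R_l^S)$.

By Lemma B.1, the corresponding probability for $\sum\alpha_l^-\phi(S_l)$ is $O(K^{n+c}e^{\Sigma_K-H_K})=O(K^{-4})$. A union bound over $k$ and the Borel–Cantelli lemma complete the proof. ∎

**Lemma B.3 (all cores see the same averages).** *For every $\varepsilon>0$ there are $C$ and $e$ as above such that, for every core $i$ and every Borel $\psi:\mathbb R^n\to[-1,1]$, the conclusion (3) holds with summand*
$$\mathbf 1_{i_l=i}\,\psi(\hat x_l)-p_i\psi(x_l).$$
*For a memoryless schedule, one can take $e=0$.*

*Proof.* Write $A_l\simeq B_l$ if the difference is a finite sum of terms covered by Lemma B.2, plus a sequence with bounded partial sums. The local functions and bounds used below do not depend on $\psi$.

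Put $\psi_J(x,u,N)=\psi\big(x-\sum_{j\in J}\gamma_{N(j)+1}P_ju\big)$. If $i_{l+1}=j\notin J$, then $\psi_{J\cup\{j\}}(S_l)=\psi_J(S_{l+1})$. Therefore
$$p_j\psi_{J\cup\{j\}}(S_l)\simeq\mathbf 1_{i_{l+1}=j}\,\psi_J(S_{l+1})\simeq\mathbf 1_{i_l=j}\,\psi_J(S_l)\simeq p_j\psi_J(S_l).$$
By induction on $|J|$, we have $\psi_J(S_l)\simeq\psi(x_l)$. Since $\psi(\hat x_l)=\psi_{J_l}(S_l)$,
$$\mathbf 1_{i_l=i}\,\psi(\hat x_l)\simeq\sum_J\mathbb P[w_0=(i,J)]\,\psi_J(S_l)\simeq p_i\psi(x_l).$$
Now apply Lemma B.2 to the finitely many terms, dividing $\varepsilon$ among them.

In the memoryless case, $\hat x_l=x_l$, and $\mathbf 1_{i_0=i}-p_i$ is itself of the form $\alpha^-$. Thus $e=0$. ∎

### B.2 Proof of Theorem 3.1

Call a sequence $(v_l)$ *negligible* if, for every $T>0$,
$$\lim_{k\to\infty}\ \sup\Big\{\Big\|\sum_{l=k+1}^K\gamma_lv_l\Big\|:\sum_{l=k+1}^K\gamma_l\le T\Big\}=0.$$
These windows have length $O(k^a)$. By summation by parts, it suffices that the unweighted sums over them are uniformly $o(k^a)$.

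We have $H_K=O(K^{1-b})=o(K^a)$, so the first term in (3) is $o(k^a)$. The second vanishes for memoryless schedules. When $a=1$, the ergodic theorem bounds it eventually by $C_T\varepsilon k$, and $\varepsilon$ is arbitrary. Applying Lemma B.3 to the coordinates of $\bar g$, we find that almost surely
$$\mathbf 1_{i_k=i}\,\bar g(\hat x_k)-p_i\bar g(x_k)\quad\text{is negligible for each }i.\tag{4}$$

Next, (1) gives
$$x_k-x_{k-1}=-\gamma_{s_k}P_{i_k}g(\hat x_k;\xi_k)+\frac{\gamma_{s_k}}{1-m_{s_k}}(u_k-u_{k-1}).$$
The last terms form a convergent series by Dirichlet's test in each block, since $\gamma_s/(1-m_s)\downarrow0$ and $u_k$ is bounded. Given the schedule, the minibatch errors are bounded martingale differences, and $\sum_k\gamma_{s_k}^2<\infty$. Hence almost surely
$$x_k-x_{k-1}=-\gamma_{s_k}P_{i_k}\bar g(\hat x_k)+\delta_k,\qquad \sum_k\delta_k\text{ converges}.\tag{5}$$

Ergodicity gives $\gamma_{s_k}=(p_{i_k}^{-a}+o(1))\gamma_k$. The sequence $\bar g(x_k)-\bar g(x_{k-1})$ is negligible because it telescopes. Combining these facts with (4) and (5),
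$$x_k-x_{k-1}\in\gamma_k\big(-\Lambda\,\partial f(x_{k-1})+v_k\big),$$
with $(v_k)$ negligible.

The map $-\Lambda\partial f$ is locally bounded, with closed graph and nonempty compact convex values. For a bounded sequence satisfying such a recursion, the limit set is internally chain transitive and invariant for the associated inclusion [18, Proposition 1.3, Lemma 3.5, Theorem 3.6]. This proves the first assertion.

Suppose that $f$ is definable. Along every absolutely continuous curve, at almost every time, $(f\circ x)'=\langle v,\dot x\rangle$ for all $v\in\partial f(x)$ [6, Theorem 5.8]. Along (2) this derivative equals $-\langle v,\Lambda v\rangle$ for some $v\in\partial f(x)$. So $f$ is nonincreasing along solutions and decreases strictly from every nonstationary point. Moreover, $f$ has finitely many stationary values [19].

When such a Lyapunov function maps the stationary set to a set with empty interior, every internally chain transitive set consists of stationary points, and the function is constant on it [18, Proposition 3.27]. ∎

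### B.3 Proof of Theorem 3.2

Identity (5) also holds for $b=0$. If $x_k\to x^*$, Kronecker's lemma in each block gives
$$\frac1K\sum_{k\le K}\mathbf 1_{i_k=i}\,P_i\bar g(\hat x_k)\to0.$$
Let $v$ be a cluster point of $\frac1K\sum_{k\le K}\bar g(x_k)$. Upper semicontinuity and convexity of $\partial f$ give $v\in\partial f(x^*)$.

Apply Lemma B.3 with $k=0$ and $\psi=\langle\theta,P_i\bar g\rangle/G$, for $\theta$ in a countable dense set of unit vectors. This is legitimate because $\|\bar g\|\le G$ almost everywhere and both $x_k$ and $\hat x_k$ have densities. Since $H_K/K\to d\log(1/m)$, for every rational $\varepsilon>0$ we obtain
$$p_i\|P_iv\|\le G\big(C_\varepsilon\sqrt{d\log(1/m)}+\varepsilon\big).$$
Take $\omega(t)=\big(\sum_ip_i^{-1}\big)\inf_\varepsilon(C_\varepsilon\sqrt t+\varepsilon)$. For a memoryless schedule, the term $\varepsilon$ is absent. ∎

### B.4 Proof of Theorem 3.3

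Let $Q=\sqrt{Kn\log K}$, $\gamma=D/(GQ)$ and $g_k=g(x_k;\xi_k)$. Constants $C$ depend only on $(p_i)$. Define
$$z_k=x_k-\gamma\sum_i(N_k(i)+2)P_iu_k,\qquad V_k=\sum_ip_i^{-1}\|P_i(z_k-x^*)\|^2.$$
Then $\|z_0-x^*\|\le4D$. With $i=i_k$ and $s=s_k$, substitution in (1) gives
$$z_k=z_{k-1}-2\gamma P_ig_k,\qquad P_iz_{k-1}=P_ix_k+s(x_k-x_{k-1}).\tag{6}$$

Fix $R\ge4D$, and let $\phi_i(x)$ be $\langle P_i\bar g(x),x-x^*\rangle$ clipped to $[-GR,GR]$. Here $e^{\Sigma_K}\le(K+2)^{2n}$ and $\bar\rho\lambda(\mathcal B_K)\le K^{Cn}$. With probability at least $1-1/K$, the following hold for all $i$ and all $k\le K$.

1. $\big|\sum_{l\le k}(\mathbf 1_{i_l=i}-p_i)\phi_i(x_l)\big|\le CGRQ$.
2. $|N_k(i)-p_ik|\le C\sqrt{k\log K}$.
3. The martingale $\sum_{l\le k}p_{i_l}^{-1}\langle P_{i_l}(g_l-\bar g(x_l)),z_{l-1}-x^*\rangle$, stopped when $\|z_l-x^*\|$ first exceeds $R$, has absolute value at most $CGRQ$.

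The first follows from Lemma B.1 and Azuma's inequality for the backward run. The other two follow directly from Azuma's inequality.

Suppose that $\|z_l-x^*\|\le R$ for $l<k$. By (6), each write moves its block a fraction $1/(s+1)$ of the way towards $z$. Thus, for $l\le k$, the clipping is inactive and $\|x_l-x_{l-1}\|\le2R/s_l$. By item 2,
$$|s_l/p_{i_l}-(l-1)|\le C\big(\sqrt{s_l\log K}+\log K\big).$$
Replacing $s_l/p_{i_l}$ by $l-1$ in $\sum_{l\le k}(s_l/p_{i_l})\langle\bar g(x_l),x_l-x_{l-1}\rangle$ therefore costs at most $CGRQ$.

Expanding $V_k$ with (6), and using items 1 and 3, we obtain
$$V_k+4\gamma\sum_{l\le k}\big\langle\bar g(x_l),\,x_l-x^*+(l-1)(x_l-x_{l-1})\big\rangle\le C(D^2+DR).$$
By convexity, the sum is at least
$$\sum_{l\le k}\big[f(x_l)-f(x^*)+(l-1)(f(x_l)-f(x_{l-1}))\big]=k\big(f(x_k)-f(x^*)\big).$$
Choose $R=C'D$ so that $C(D^2+DR)\le R^2$. Then $\|z_k-x^*\|^2\le V_k\le R^2$, and induction carries the argument up to $k=K$. Finally, $f(x_K)-f(x^*)\le R^2/(4\gamma K)$. ∎

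## C Details of the Counterexamples

We use local time: $x^s$ is a block after its $s$-th write, and $u^s$ is the momentum used in that write. In both proofs, it suffices to find a nonempty open set of suitable states at a fixed late update. By Lemma B.1, its preimage at time zero has positive Lebesgue measure. The iterates almost surely avoid all kinks.

### C.1 Proof of Theorem 4.1

Put $h_s=1-m_s$ and $L=4/\gamma$. For a scalar sequence $z$, define
$$u^s=\frac{z^{s-1}-z^s}{\gamma_s},\qquad(\mathcal Az)_s=\frac{u^{s+1}-m_su^s}{h_s}-Lz^s.$$
A coordinate whose partial derivative at its $s$-th read is $Lz^s+\rho_s$ satisfies $\mathcal Az=\rho$.

*Step 1: if $\rho_s=O(s^{-2})$, then $z^s=O(s^{-2})$.* With $r^s=u^s/L-z^{s-1}$,
$$z^s=\Big(1-\frac4s\Big)z^{s-1}-\frac4sr^s,\qquad r^{s+1}=m_s\Big(r^s+\frac4s(r^s+z^{s-1})\Big)+\frac{h_s\rho_s}L.$$
Suppose that $|z^{s-1}|\le2As^{-2}$, $|r^s|\le As^{-2}$ and $|\rho_s|\le LAs^{-2}/2$. Once $sh_s\ge28$, the next step multiplies the first two bounds by at most $1-2/s\le s^2/(s+1)^2$. Induction with a large $A$ proves the claim.

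*Step 2: alternating forcing.* For $q\ge0$, let $\zeta_q^s=(-1)^s\gamma_sh_ss^{-q}/4$. Taylor expansion gives
$$(\mathcal A\zeta_q)_s=(-1)^s\big(s^{-q}+\pi_q(s)\big)+O(s^{-2}),$$
where $\pi_q$ is a finite combination of powers $s^{-q'}$ with $q'\ge q+b$. Starting from $\zeta_0$ and cancelling these powers successively, we obtain after finitely many corrections a sequence $\bar z^s=(1+o(1))\zeta_0^s$ with $(\mathcal A\bar z)_s=(-1)^s+O(s^{-2})$.

Since $b<1$, we have $s^{-2}=o(|\zeta_0^s|)$. By Step 1, every solution of $(\mathcal Az)_s=(-1)^s$ is $(1+o(1))\zeta_0^s$, and every solution of $\mathcal Ay=0$ is $o(|\zeta_0^s|)$. By linearity, this is uniform over bounded initial data.

*Step 3: these solutions are eventually runs of PASSM.* Take such solutions $z_i,y_i$ for both cores, with initial data in an open ball, and let $s$ be large.

Core 1 reads $z_1^s$ and $z_2^{s-1}$, which have opposite signs. The second term of the maximum is active, so its partial gradient is $((-1)^s+Lz_1^s,\,Ly_1^s)$. Core 2 reads $z_1^s$ and $z_2^s$, which have equal signs. The first term is active, so its partial gradient is $((-1)^s+Lz_2^s,\,Ly_2^s)$.

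These are the required gradients. The linear recursions are invertible, so their states at a fixed late update form an open set, from which PASSM converges to $0$. At $z=0$ and $y_1=y_2=-t$, we have $f=-t+Lt^2<f(0)$ for small $t>0$. ∎

### C.2 Proof of Theorem 4.2

Set
$$h=1-m,\qquad\delta=h^2/400,\qquad\varepsilon=h^2/20,\qquad\kappa=10^{-4},\qquad A=4/h,$$
and choose an integer $M\ge3$ with $m^{M-1}<\delta/4$. Throughout, $j=3-i$.

**The protocol.** A local state consists of a counter $t\in\mathbb Z_M$, a tag $\ell\in\{0,1,2\}$, an echo $\alpha\in\{0,1,2\}$, a flag and a token bit. Let $\mathcal Q$ be the set of these $36M$ states.

In a pair $q=(q_1,q_2)$, core 1 *holds the token* if the token bits agree, and core 2 holds it otherwise. The pair is *armed for $i$* if $i$ holds the token, its flag is on, and $\alpha_i=\ell_j$. Define the next local state $F_i(q)$ as follows.

- The counter increases by one.
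- The tag is the least value different from $\ell_i$ and $\alpha_j$.
- The echo is $\ell_j$.
- The flag is on exactly when $\alpha_i=\ell_j$.
- The token bit flips exactly when $q$ is armed for $i$.

At each of its updates, core $i$ publishes its pending state, reads the resulting pair $q$, and makes $F_i(q)$ pending. Initially both cores have read one unarmed pair.

**Lemma C.1.** *A pair armed for $i$ is read only by $i$. Successive armed pairs are armed for alternating cores. Every occurrence of $1222111$ in the schedule produces an armed pair.*

*Proof.* Consider a write by $j$, and let $q^-$ be the pair that $j$ last read. Its new tag differs from $\ell_j^-$ and $\alpha_i^-$. There are three cases.

- If $i$ has not written since that read, then $\alpha_i=\alpha_i^-$.
- If $i$ has written once, then either its flag is off or $\alpha_i=\alpha_i^-$.
- If $i$ has written at least twice, then $\alpha_i=\ell_j^-$.

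In no case is the new pair armed for $i$. This proves the first assertion.

After $i$ reads an armed pair, its next write passes the token to $j$. By induction, $j$ has no pending flip in the meantime, and by the first assertion no other armed pair occurs. Core $j$ then keeps the token until a pair is armed for it. This proves alternation.

If $1222111$ produces no armed pair, then no flip is pending after its first two updates, and the holder is fixed from then on. But the holder's three consecutive updates prepare the echo, prepare the flag, and publish an armed pair. ∎

**The objective.** Core $i$ owns $(z_i,y_i)\in\mathbb R^{\mathcal Q}\times\mathbb R$. Let $\chi(q)$ be $1$ if $q$ is armed for core 1, $-1$ if it is armed for core 2, and $0$ otherwise. Define
$$f_q=\sum_{i=1}^2\Big(z_i[q_i]-z_i[F_i(q)]+\delta\!\!\sum_{r:\,t(r)=t(q_i)+1}\!\!|z_i[r]|\Big)-\varepsilon\chi(q)(y_1-y_2),$$
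$$f=\max_qf_q+\varepsilon\big(\kappa|y_1+y_2+1|+2\kappa|y_1-y_2|+2y_1^++2y_2^+\big).$$

The map $q\mapsto(F_1(q),F_2(q))$ has a cycle. Its pairs are unarmed, since each echo equals the other core's previous tag. Summing $f_q$ over the cycle cancels the linear terms, so $f\ge0$. Also $f=0$ at $z=0$, $y_1=y_2=-\frac12$, whereas $f(0)=\varepsilon\kappa$.

**Initialization.** Fix a large $k_0=2s_0$. With positive probability, $N_{k_0}=(s_0,s_0)$ and $|N_k(i)-k/2|\le k^{2/3}$ for all $k\ge k_0$. We work on this event. Below, $o(1)$ denotes errors that are uniformly small when $k_0$ is large. Both local step sizes at update $k$ are $(1+o(1))\bar\gamma_k$, where $\bar\gamma_k=2\gamma/k$. Put $\theta_k=\varepsilon\bar\gamma_k$.

For each block, define $\tilde x^s=x^s-\gamma_{s+1}u^{s+1}/h$. If $g^s$ is the partial gradient at its $s$-th read, then
$$x^{s+1}=mx^s+h\tilde x^s,\qquad\tilde x^s=\tilde x^{s-1}-\gamma_s(g^s+o(1)).\tag{7}$$
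Let $q^s$ be the core's $s$-th published local state, with counter $s\bmod M$, and let $\mathbf e(r)$ be the basis vector indexed by $r\in\mathcal Q$. Define
$$Z^s=z^s/\gamma_s,\qquad E^s=\tilde z^s/\gamma_s-\mathbf e(q^{s+1}).$$

Start the protocol at $k_0$, and assign arbitrary earlier local states with the correct counters. Set $Z^s=h\sum_{l\ge0}m^l\mathbf e(q^{s-l})$ and $E^s=0$ for $s\le s_0$, and set $y=\tilde y=0$ at $k_0$. Sufficiently small perturbations of this state are absorbed in the $o(1)$ errors, so the argument applies to an open set.

Let $B_k$ be the sum of $\chi$ over the pairs read after $k_0$, up to update $k$. Lemma C.1 gives $|B_k|\le1$. Put $D_k=\tilde y_1-\tilde y_2-\theta_kB_k$. We prove by induction that the protocol's pair is the unique maximizer of $f_q$ at every read, and that
$$\|E^s\|_\infty\le3\delta,\qquad\|Z^s\|_\infty\le2,\qquad\tilde y_i^s\le A\varepsilon\gamma_s,\qquad|D_k|\le6A\theta_k.\tag{8}$$

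As long as the maximizer is correct, the derivative in $y_i$ seen by core $i$ is
$$\varepsilon\big(-\mathbf 1_{\rm armed}\pm\kappa+2\kappa\operatorname{sign}(y_i-y_j)+2\cdot\mathbf 1_{y_i>0}\big).\tag{9}$$
This has absolute value at most $3\varepsilon$. Hence $|y_i-\tilde y_i|\le3\varepsilon\gamma_s/h\le A\theta_k$.

**The active piece.** Assume the claims up to the preceding update. By (7), the bound on $Z^s$ persists, and
$$Z^s=h\sum_{l=0}^{M-2}m^l\big(\mathbf e(q^{s-l})+E^{s-1-l}\big)+m^{M-1}Z^{s-M+1}+o(1).\tag{10}$$
The states in this sum have distinct counters. Thus $Z^s$ is within $4\delta$, in the maximum norm, of a vector with entry $h$ at $q^s$, entries in $[0,hm]$ elsewhere, and zero entries at counter $s+1$.

After division by $\gamma_s$, the $z_i$-part of $f_{q'}$ is at least $h-8\delta$ for the correct pair. It is at most $h+80\delta$ for every pair, and at most $hm+80\delta$ if $q_i'$ is incorrect. The correct pair therefore leads in the $z$-terms by at least
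$$(h^2-176\delta-o(1))\bar\gamma_k>h^2\bar\gamma_k/2.$$
The previous bound on $D$, followed by one write, gives $|y_1-y_2|\le10A\theta_k$. So the $y$-terms of two pieces differ by at most $20\varepsilon A\theta_k=h^3\bar\gamma_k/5$. The correct pair is the unique maximizer.

**Preservation of (8).** By (7), $E^s[r]=E^{s-1}[r]+o(1)$, except that an entry with counter $s+1$ also receives the correction $-\delta\operatorname{sign}Z^s[r]$. Such an entry was last corrected $M$ local steps earlier, so (10) gives $|Z^s[r]-E^{s-1}[r]|<\delta$. The correction therefore points towards zero whenever $|E^{s-1}[r]|\ge\delta$. In either case $|E^s[r]|\le2\delta+o(1)$, and the entry stays below $3\delta$ in absolute value until its next correction.

Suppose that $\tilde y_i^s>A\varepsilon\gamma_s$. Then $y_i>0$, so by (7) and (9) this update decreased $\tilde y_i$ by at least $\varepsilon\gamma_s/2$. Its previous value then exceeded $A\varepsilon\gamma_{s-1}$, a contradiction. In particular, $y_i\le2A\theta_k$.

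Suppose that $D_k>6A\theta_k$. Then $y_1-y_2>2A\theta_k$, so $y_2<0$. In $D_k-D_{k-1}$, the armed term of (9) cancels against the increment of $B_k$. Whichever core wrote, the remaining terms give $D_k-D_{k-1}\le-\kappa\theta_k/2$. Hence $D_{k-1}>6A\theta_{k-1}$, again a contradiction. The lower bound is symmetric. This completes the induction.

**Convergence.** By (8), we have $z\to0$, $y_1-y_2\to0$ and $\limsup y_i\le0$. Let $W_k=\tilde y_1+\tilde y_2$. If $W_k<-10A\theta_k$, then both $y_i$ are negative, and (9) gives
$$W_k-W_{k-1}\ge\theta_k(\mathbf 1_{\rm armed}-4\kappa).$$
Split the schedule into groups of seven updates. Each equals $1222111$ independently with probability $2^{-7}>35\kappa$. Since $\sum\theta_k^2<\infty$, the centered indicators of these events, weighted by $\theta_k$, form an almost surely convergent series. By Lemma C.1, there is almost surely a sequence $r_k\to0$ such that
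$$\sum_{l=k+1}^K\theta_l(\mathbf 1_{\rm armed}-4\kappa)\ge\kappa\sum_{l=k+1}^K\theta_l-r_k\qquad\text{for all }K>k.$$
Because $\sum\theta_k=\infty$, the inequality $W_k\ge-10A\theta_k$ holds infinitely often. After any such time $k$, the sequence stays above $-10A\theta_k-r_k$ until the next one. Hence $\liminf W_k\ge0$, and $x_k\to0$. ∎
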